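# Multiobjective Query Optimization in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributed query can be executed in many ways, which trade total cost against delay. Papadimitriou and Yannakakis showed that, for a given query tree with bids from many sites and with communication costs and delays, the Pareto curve of this trade-off can be approximated in polynomial time. Their algorithm pays for a rounding error at every level of the tree, and can take time quadratic in the size $N$ of the input. We give a deterministic algorithm that runs in time $\tilde O(N/\epsilon)$ on trees of any depth. It loses a factor of $1+\epsilon$ in delay and nothing in cost. We assume that costs and delays are nonnegative integers, that a site can run operations in parallel, and that each result is shipped directly to the site that uses it. The $\tilde O$ hides a polynomial in the logarithms of $N$, $1/\epsilon$ and the largest input number. Up to this factor, the bound is optimal among algorithms that write out their plans in full. The main tool is a way of compressing trade-off curves whose delay error does not grow when it is applied repeatedly.

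## 1 Introduction

Approximation schemes for trade-off problems usually follow one recipe: run a dynamic program over Pareto curves, and thin out each intermediate curve to keep it small. Every thinning loses a little, and the losses add up. A computation of depth $h$ must therefore work at precision $\epsilon/h$, and it pays a factor of $h$ in time.

Distributed query optimization is a case in point. In a system such as Mariposa [SAP+], sites bid for the operations of a query, each bid quoting a cost and a delay. Papadimitriou and Yannakakis [PY2] proposed showing the user an $\epsilon$-Pareto curve of the resulting plans, in the sense of [PY1]. Their main result [PY2, Theorem 7] is that such a curve can be computed for any query tree in time polynomial in the input size $N$ and $1/\epsilon$. They state no explicit bound. Carried out with care, their method takes time $\tilde O(Nh/\epsilon)$ on a tree of depth $h$, which is $\tilde O(N^2/\epsilon)$ on deep trees such as left-deep ones. Later schemes, for task trees in mobile computing [KKRB] and for query optimization with many objectives [TK], also refine their precision as the depth grows. We know of no better bound for general query trees.

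More is known when the tree is a path, since the problem is then a bicriterion shortest path problem in an acyclic graph. For $n$ vertices and $m$ edges, the classical bound for a single budget is $O(mn/\epsilon)$ [ESZ]. It was improved for constant $\epsilon$ in [ABK]. Recently Ashvinkumar [As] obtained time $\tilde O(m/\epsilon^9)$, with an error in both objectives and without optimizing the exponent. His algorithm allows cycles, but it does not treat joins, where costs add and delays combine by a maximum. For paths at a single site, convolution methods merge $n$ lists of options in randomized time $\tilde O(N+n/\epsilon^{3/2})$ [CLMZ, Lemma 3]. That bound is better than ours when the lists are long, but it covers neither joins nor communication.

In this paper we remove the dependence on depth while keeping the dependence on $1/\epsilon$ linear. For query trees with any number of sites, integer data and direct shipping, we compute an $\epsilon$-Pareto curve deterministically in time $\tilde O(N/\epsilon)$ (Theorem 7). The curve is exact in cost, or *one-exact* in the terminology of [HBR+]: every plan is matched by one that costs no more and is at most $1+\epsilon$ times slower. The algorithm also works on acyclic graphs of alternative plans, which can represent many query trees at once (Theorem 6). No algorithm that writes out its plans can be faster by more than polylogarithmic factors (Proposition 9).

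The idea is to change how error is measured. We construct a *monotone* operator $E$ that blurs a curve over a short range of delays. The operator discards so much information that every curve lies below a curve with few linear pieces and essentially the same blurred image (Theorem 3). Replacing the former by the latter is thus invisible to $E$. By monotonicity, an upper bound on the blurred curve survives every choice among alternatives. We therefore pay for the blurring once at the root, and logarithmically often at joins, however many times we compress.

Some ingredients are borrowed. The initial rounding of delays is as in [PY2], and the accounting at joins is the heavy-child argument of [ST]. Thinning without accumulation of error is known for subset sum [KMPS], where the data are one-dimensional. Our operator is built from closings and openings by line segments, as in mathematical morphology [Se]. What we believe to be new is the rule that ties the length of a segment to the divisibility of its slope, and the compression theorem that results.

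Section 2 defines the problem. Section 3 proves the compression theorem, which concerns a single curve. Section 4 applies it to whole queries.

## 2 Background

### 2.1 Query Plans

We follow the model of [PY2]. We are given a rooted query tree and a set of sites. Each node has a list of *options*, each consisting of a cost, a delay and a site. A *link* $(i,j,k)$ gives the cost and delay of shipping the result of node $i$ from site $j$ to site $k$. Links may be missing, and leaving a result where it is counts as a free link. All costs and delays are integers between $0$ and $L$. We write $N$ for the total number of nodes, options and links.

A *plan* $\pi$ picks an option for every node. For each node other than the root, it uses the link from that node's site to its parent's site, and this link must exist. The cost $c(\pi)$ is the total cost of the options and links used. Sites can run operations in parallel, so the delay $d(\pi)$ is the largest total delay of the options and links on a path from a leaf to the root. Minimizing both is the `bicriterion query plan problem`.

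A set of plans is an *$\epsilon$-Pareto curve* if for every plan $\pi$ it contains a plan $\pi'$ with $c(\pi')\le(1+\epsilon)c(\pi)$ and $d(\pi')\le(1+\epsilon)d(\pi)$. It is *cost-exact* if we can always take $c(\pi')\le c(\pi)$. We assume, without loss of generality, that $1/\epsilon$ is a positive integer. Logarithms are binary.

### 2.2 Plan Graphs

It is convenient to work in a more general setting. A *plan graph* is a directed acyclic graph of gates, one of which is the output. There are four kinds of gate.

- A *source* has no inputs. It has one plan, of cost and delay $0$.
- A *step* has one input and a label $(c,d)$ of integers in $[0,L]$. Its plans are those of its input, with $c$ added to the cost and $d$ to the delay.
- A *choice* has two inputs. A plan for it is a plan for either input.
- A *join* has two inputs. A plan for it is a pair of plans, one for each input. Its cost is the sum of their costs, and its delay is the maximum of their delays.

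A plan is thus a tree of occurrences of gates, and its *size* is the number of these occurrences. Plan graphs are essentially the structures in which optimizers such as Volcano [GM] store alternative query trees.

## 3 The Compression Problem

In this section functions are defined on the integers, intervals consist of integers, and "linear" means affine. The argument of a function should be thought of as a delay and its value as a cost.

Fix integers $\delta\ge2$ and $J\ge1$. Partition $\mathbb Z$ into consecutive *cells* of $\delta$ points each. For a function $f$, let $\hat f$ be the function that on each cell is the least concave majorant of $f$ on that cell. Write $f_\theta(x)=f(x)-\theta x$.

Let $\Theta$ be the set of integers $\theta$ with $|\theta|\le2^J$. The *rank* of $\theta\in\Theta$ is the largest $k\le J$ such that $2^k$ divides $\theta$. A slope $\theta$ of rank $k$ has *reach*
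$$\Delta(\theta)=2\delta(k+1).$$
Let $r=2\delta(J+1)$ be the largest reach, and let $R=2r$.

For $\theta\in\Theta$ and $p\le q\le p+\Delta(\theta)$, the *bridge* $(\theta,p,q)$ of $f$ is the linear function
$$z\mapsto\theta z+\min\{f_\theta(p),f_\theta(q)\},\qquad z\in[p,q].$$
It is the highest segment of slope $\theta$ that is at most $f$ at both ends. Define $Cf(z)$ to be the largest value at $z$ of a bridge of $f$ whose interval contains $z$, and put
$$Ef=-C(-Cf).$$

Informally, $C$ fills in valleys, and its second application shaves off peaks. Slopes of high rank have long bridges, which bury most bridges of lower rank. As a result, few bridges matter.

**Lemma 1** *The operators $C$ and $E$ commute with translations of the argument, and have the following properties.*

*(a) If $f\le g+a$ on $[z-r,z+r]$ for a constant $a$, then $Cf(z)\le Cg(z)+a$. If $f\le g+a$ on $[z-R,z+R]$, then $Ef(z)\le Eg(z)+a$.*

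*(b) Both $Cf(z)$ and $Ef(z)$ lie between the minimum and the maximum of $f$ on $[z-R,z+R]$.*

*(c) Let $p\le z\le q$ lie in one cell. Let $\ell$ be a linear function, with slope in $[-2^J,2^J]$, that is at most $f$ at $p$ and at $q$. Then $Cf(z)\ge\ell(z)-\delta$.*

**Proof.** The definitions of $C$ and $E$ do not involve the cells, and a translate of a bridge is a bridge of the translated function.

A bridge covering $z$ has both ends within $r$ of $z$, and it is monotone in the values at its ends. This gives the first claim of (a). Applying it twice gives the second.

For the zero function, the bridge $(\theta,p,q)$ has value $\min\{\theta(z-p),\theta(z-q)\}\le0$ at $z$, with equality when $p=q=z$. So $C$ and $E$ fix the zero function, and (b) follows from (a).

For (c), round the slope of $\ell$ down to an integer $\theta$. The line of slope $\theta$ through $(p,\ell(p))$ lies between $\ell-\delta$ and $\ell$ on $[p,q]$. It is therefore at most the bridge $(\theta,p,q)$. □

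A *cap* of $f$ is specified by a slope $\theta\in\Theta$ and an interval $I$ inside one cell. It is the linear function $\theta x+\max_I f_\theta$ on $I$, so it is at least $f$ there. A function *respects* the cap if it is at most the cap on $I$. The next lemma says that, apart from what happens inside single cells, a few bridges and caps control $C$.

**Lemma 2** *Suppose that the values of $f$ lie in a real interval of length $2^J$. For each pair of cells $P<Q$ at distance at most $r$, one can select three bridges of $f$ from $P$ to $Q$, and at most six caps of $f$ inside $P$ and $Q$, with the following property. Let $b(z)$ be the largest value at $z$ of a selected bridge covering $z$, over all pairs of cells, or $-\infty$ if there is none. Then every $g\ge f$ that respects all selected caps satisfies*
$$Cg\le\max\{\hat g,\,b\}.$$
*The selection for $P,Q$ depends only on the values of $f$ on $P\cup Q$.*

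**Proof.** Fix $P<Q$. The distances between their points range from some $\gamma\le r$ to $\gamma+2\delta-2$. Let $k$ be the least rank whose reach is at least $\gamma$. Slopes of rank below $k$ give no bridge from $P$ to $Q$. Slopes of rank above $k$ give a bridge for *every* $p\in P$ and $q\in Q$.

We first choose a set $T$ of three slopes. If $k=J$, let $T=\{-2^J,0,2^J\}$, the set of all slopes of rank $J$. If $k<J$, consider
$$\varphi(\theta)=\max_Pf_\theta-\max_Qf_\theta .$$
For $p\in P$ and $q\in Q$ we have $f_\theta(p)-f_\theta(q)=f(p)-f(q)+\theta(q-p)$. Hence $\varphi(-2^J)\le0\le\varphi(2^J)$. By bisection there are consecutive multiples $\alpha<\beta$ of $2^{k+1}$ in $\Theta$ with $\varphi(\alpha)\le0\le\varphi(\beta)$. Let $T=\{\alpha,\alpha+2^k,\beta\}$. In either case, a slope of rank at least $k$ that is not in $T$ can exist only if $k<J$, and it is then smaller than $\alpha$ or larger than $\beta$.

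For each $\theta\in T$, let
$$y_\theta=\max\big\{\min\{f_\theta(p),f_\theta(q)\}:\ p\in P,\ q\in Q,\ q-p\le\Delta(\theta)\big\},$$
and select a bridge attaining this maximum. Let $P_\theta$ be the longest suffix of $P$ on which $f_\theta\le y_\theta$, and let $Q_\theta$ be the longest such prefix of $Q$. Select the caps of slope $\theta$ on those of $P_\theta,Q_\theta$ that are nonempty.

Now let $g\ge f$ respect the caps, so that $g_\theta\le y_\theta$ on $P_\theta\cup Q_\theta$. For $\theta\in T$ we claim that
$$\min\{g_\theta(p),g_\theta(q)\}\le y_\theta\qquad\text{whenever }p\in P,\ q\in Q,\ q-p\le\Delta(\theta).\tag{1}$$
Otherwise $p\notin P_\theta$ and $q\notin Q_\theta$. There are then points $p'\ge p$ in $P$ and $q'\le q$ in $Q$ at which $f_\theta>y_\theta$. Since $q'-p'\le\Delta(\theta)$, this contradicts the definition of $y_\theta$.

If $k<J$, then $\alpha$ and $\beta$ have rank above $k$, so the distance constraint is vacuous for them. By the signs of $\varphi$, we get $y_\alpha=\max_Pf_\alpha$ and $y_\beta=\max_Qf_\beta$. Hence $P_\alpha=P$ and $Q_\beta=Q$, and
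$$g_\alpha\le y_\alpha\text{ on }P,\qquad g_\beta\le y_\beta\text{ on }Q.\tag{2}$$

Consider any bridge $\lambda=(\theta,p,q)$ of $g$, and a point $z\in[p,q]$. If $p$ and $q$ lie in the same cell, then $\lambda(z)\le\hat g(z)$. Otherwise $p\in P$ and $q\in Q$ for a pair of cells as above. We show that $\lambda$ is bounded on $[p,q]$ by the line $\ell(x)=\theta^*x+y_{\theta^*}$ for some $\theta^*\in T$.

- If $\theta\in T$, take $\theta^*=\theta$ and use (1).
- If $\theta>\beta$, take $\theta^*=\beta$. For $x\le q$, (2) gives $\lambda(x)\le g(q)+\theta(x-q)\le g(q)+\beta(x-q)\le\beta x+y_\beta$.
- If $\theta<\alpha$, take $\theta^*=\alpha$. For $x\ge p$, (2) gives $\lambda(x)\le g(p)+\theta(x-p)\le g(p)+\alpha(x-p)\le\alpha x+y_\alpha$.

Let $p^*\in P$ and $q^*\in Q$ be the ends of the selected bridge of slope $\theta^*$. This bridge is the restriction of $\ell$ to $[p^*,q^*]$. If $p^*\le z\le q^*$, then $\lambda(z)\le\ell(z)\le b(z)$.

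If $z<p^*$, then $p\le z<p^*$ all lie in $P$. We have $\lambda(p)\le g(p)$ and $\lambda(p^*)\le\ell(p^*)\le f(p^*)\le g(p^*)$. Hence $\lambda(z)\le\hat g(z)$. The case $z>q^*$ is symmetric. □

Each cell is within distance $r$ of $O(J)$ other cells. So it contains $O(J)$ selected caps and $O(J)$ ends of selected bridges, and it is met by $O(J^2)$ selected bridges.

We now use Lemma 2 twice, once for each application of $C$ in $E$. A *piece* of a function is an interval on which it is linear, and functions are represented by lists of pieces.

**Theorem 3** *For every $f:\mathbb Z\to\{0,\dots,2^J\}$ there is an integer-valued function $g\ge f$, with $O(J^4)$ pieces in each cell, such that*
$$Eg\le Ef+3\delta .$$
*The restriction of $g$ to a cell can be computed from the pieces of $f$ in the $O(J)$ nearest cells, in time polynomial in $J$ and the length of their binary description.*

**Proof.** Apply Lemma 2 to $f$, obtaining caps and a function $b$. Put $M=\max\{\hat f,b\}$. Taking $g=f$ in the lemma gives $Cf\le M$. On the other hand $b\le Cf$ by definition, and $\hat f\le Cf+\delta$ by Lemma 1(c). Thus
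$$Cf\le M\le Cf+\delta .\tag{3}$$
Also $0\le M\le2^J$, by Lemma 1(b).

*A sparse set of points.* Apply Lemma 2 to $F=-M$, obtaining bridges with upper envelope $b'$. As before, $CF\le\max\{\hat F,b'\}$. Let $Z$ consist of the ends of these bridges and the vertices of $\hat F$ in every cell, the ends of the cell included.

We claim that each cell contains $O(J^2)$ points of $Z$. Only the vertices need counting. They are the vertices of the lower convex hull of $M$ on the cell. At each of them, $M$ equals either $\hat f$ or one of the $O(J^2)$ selected bridges of $f$ that meet the cell. Each of these functions is concave on an interval. So none of them accounts for three vertices, because the middle vertex lies strictly below the chord joining the other two. This proves the claim.

The set $Z$ has the following property, for any function $H$:
$$H\ge F-\delta\text{ on }Z\quad\Longrightarrow\quad CH\ge CF-2\delta\text{ everywhere}.\tag{4}$$
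Indeed, a selected bridge of $F$, lowered by $\delta$, is at most the bridge of $H$ with the same slope and ends. Hence $CH\ge b'-\delta$. Next, between consecutive vertices $\hat F$ is linear, with slope in $[-2^J,2^J]$, and $\hat F-\delta\le H$ at those vertices. Hence $CH\ge\hat F-2\delta$ by Lemma 1(c). Together with $CF\le\max\{\hat F,b'\}$, these two bounds give (4).

*The function $g$.* For each $z\in Z$ we add one more cap of $f$. Let $\sigma$ be the slope of an edge of $\hat f$ containing $z$, so that $|\sigma|\le2^J$. Take the cap of slope $\theta=\lfloor\sigma\rfloor$ on the whole cell of $z$. For $x$ in that cell,
$$f(x)\le\hat f(z)+\sigma(x-z)\le\hat f(z)+\theta(x-z)+\delta .$$
So the value of this cap at $z$ is at most $\hat f(z)+\delta$.

Let $g$ be the pointwise minimum of these new caps and the caps that Lemma 2 selected for $f$. Every cell meets $Z$, so $g$ is defined everywhere. It is integer-valued and at least $f$. On each cell it is the minimum of $O(J^2)$ segments, and so it has $O(J^4)$ pieces.

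For $z\in Z$, the cap added for $z$ is a linear majorant of $g$ on the whole cell. Therefore $\hat g(z)\le\hat f(z)+\delta$. By Lemma 2,
$$Cg(z)\le\max\{\hat g(z),b(z)\}\le M(z)+\delta\qquad(z\in Z).$$
Thus (4) applies to $H=-Cg$. Using (3) and Lemma 1(a), we obtain
$$Eg=-C(-Cg)\le-C(-M)+2\delta\le-C(-Cf)+3\delta=Ef+3\delta .$$

*Computation.* Break all ties by a fixed rule that depends only on the cells involved. The caps in a cell then depend on $f$ and $M$ in the $O(J)$ nearest cells, and hence only on $f$ in the $O(J)$ nearest cells.

The maximum of $f_\theta$ over an interval is found by scanning the pieces. The slopes $\alpha,\beta$ are found in $O(J)$ bisection steps. The number $y_\theta$ is the maximum over $t$ of
$$\min\Big\{\max_{p\in P,\ p\ge t}f_\theta(p),\ \max_{q\in Q,\ q\le t+\Delta(\theta)}f_\theta(q)\Big\}.$$
The first term is nonincreasing in $t$ and the second is nondecreasing, so binary search finds the maximum and a bridge attaining it. The same procedures apply to $F$.

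What remains is a constant number of rounds of computing convex hulls and envelopes of polynomially many segments. All coefficients are rationals of polynomial length. □

The error $3\delta$ is vertical, and it will become negligible once costs are scaled up. The horizontal error, which is the expensive one, has been absorbed into $E$.

## 4 The Whole Query

Consider a plan graph with $G$ gates, labels at most $L\ge1$, and plans of size at most $s\ge2$. Use the following parameters:
$$\delta=s,\qquad\Gamma=4s^2,\qquad B=\Gamma(sL+1),\qquad J=\lceil\log B\rceil .$$
With $R=4\delta(J+1)$ as in Section 3, let
$$W=s+(2\lceil\log s\rceil+2)R,\qquad K=(4/\epsilon+1)W .$$
Note that $[0,K]$ meets only $O(J\log s/\epsilon)$ cells.

Fix a number $D\ge1$, the scale of the delays that we are interested in, and let $u=\epsilon D/(4W)$. Replace the delay $d$ of each step by $\bar d=\lceil d/u\rceil$. Write $\bar d(\pi)$ for the delay of a plan $\pi$ after this replacement. Then
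$$d(\pi)/u\le\bar d(\pi)\le d(\pi)/u+s.\tag{5}$$

For every gate $v$ we compute a nonincreasing function $U_v:\mathbb Z\to\{0,\dots,B\}$, equal to $B$ for $x<0$ and constant for $x\ge K$. The value $B$ stands for "no plan".

**Algorithm Q.** Process the gates in topological order. At a gate $v$, whose inputs (if any) are $w$ and $w'$, do the following.

1. Form the function $V_v$ given by this table.

   | Gate | $V_v(x)$ |
   |---|---|
   | source | $0$ if $x\ge0$, and $B$ otherwise |
   | step $(c,d)$ | $\min\{B,\ U_w(x-\bar d)+\Gamma c\}$ |
   | choice | $\min\{U_w(x),\ U_{w'}(x)\}$ |
   | join | $\min\{B,\ U_w(x)+U_{w'}(x)\}$ |

2. Let $f(x)=V_v(\min\{x,K\})$, and let $g$ be the function that Theorem 3 gives for $f$. Let $g'$ equal $g$ on $[0,K-1]$ and equal $f$ elsewhere.

3. Set $U_v(x)=\min_{y\le x}g'(y)$.

The functions $V_v$ and $f$ are nonincreasing, so $V_v\le f\le U_v\le g$. In particular $U_v$ has the form promised above. Since $f=V_v$ up to $K$, Lemma 1(a) and Theorem 3 give
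$$U_v\ge V_v\ \text{ everywhere},\qquad EU_v(z)\le EV_v(z)+3\delta\ \text{ for }z\le K-R.\tag{6}$$
The algorithm never evaluates $E$, which appears only in the analysis.

**Lemma 4** *If $U_v(x)<B$, then $v$ has a plan $\pi$ with $\bar d(\pi)\le x$ and $\Gamma c(\pi)\le U_v(x)$. It can be found with $O(s)$ evaluations of the stored functions.*

**Proof.** We use induction on the gates. By (6), $V_v(x)\le U_v(x)<B$. At a source this forces $x\ge0$. At a step, continue at the input with $x-\bar d$. At a choice, continue with $x$ at an input attaining the minimum. At a join, continue with $x$ at both inputs.

In each case the values at which we continue are below $B$. Their sum, plus $\Gamma c$ in the case of a step, equals $V_v(x)$. The recursion traces out a plan, so it visits at most $s$ occurrences of gates. □

For a plan $\pi$, let $|\pi|$ be its size. Let $\eta(\pi)=\lfloor\log m\rfloor$, where $m$ is the number of occurrences of sources in $\pi$.

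**Lemma 5** *If $\pi$ is a plan for $v$, and $\bar d(\pi)+(2\eta(\pi)+1)R\le z\le K-R$, then*
$$EU_v(z)\le\Gamma c(\pi)+3\delta|\pi| .$$

**Proof.** We use induction on $|\pi|$. By (6), it suffices to show that $EV_v(z)\le\Gamma c(\pi)+3\delta(|\pi|-1)$.

At a source, $z\ge R$. So $V_v$ vanishes on $[z-R,z+R]$, and $EV_v(z)=0$.

At a step, Lemma 1 gives $EV_v(z)\le EU_w(z-\bar d)+\Gamma c$. The induction hypothesis applies to the subplan at the point $z-\bar d$.

At a choice, let $w$ be the input that $\pi$ uses. Then $V_v\le U_w$, so $EV_v(z)\le EU_w(z)$, and the hypothesis applies at $z$.

At a join, let $\pi$ consist of $\pi_1$ for $w$ and $\pi_2$ for $w'$, where $\pi_2$ has no more sources than $\pi_1$. Then $\eta(\pi_2)\le\eta(\pi)-1$, so the hypothesis applies to $\pi_2$ at $z-2R$. Since $U_{w'}$ is nonincreasing, Lemma 1(b) yields
$$U_{w'}(z-R)\le EU_{w'}(z-2R)\le a,\qquad\text{where }a=\Gamma c(\pi_2)+3\delta|\pi_2| .$$
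Hence $V_v\le U_w+a$ throughout $[z-R,z+R]$. By Lemma 1(a), $EV_v(z)\le EU_w(z)+a$. Now apply the hypothesis to $\pi_1$ at $z$, and use $|\pi|-1=|\pi_1|+|\pi_2|$. □

The only horizontal loss in this induction occurs on passing to the smaller side of a join. Steps, choices and compressions incur none.

**Theorem 6** *Given a plan graph with $G$ gates, integer labels in $[0,L]$ and plans of size at most $s$, a deterministic algorithm computes a cost-exact $\epsilon$-Pareto curve in time*
$$\frac{G+s}{\epsilon}\cdot\big(\log(GsL/\epsilon)\big)^{O(1)} .$$

**Proof.** Run Algorithm Q for $D=1,2,4,\dots$, up to the first power of two that is at least $sL$. In each run, let $U$ be the function at the output gate. For every multiple $x$ of $W$ in $[0,K]$ with $U(x)<B$, output the plan given by Lemma 4.

Let $\pi$ be any plan. Consider the run in which $D$ is least subject to $D\ge d(\pi)$. Let $x$ be the least multiple of $W$ that is at least $d(\pi)/u+W$. Since $d(\pi)/u\le4W/\epsilon$, we have $x\le K$. By (5) and the definition of $W$,
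$$x-R\ge\bar d(\pi)+(2\eta(\pi)+1)R .$$
Lemma 1(b) and Lemma 5 now give
$$U(x)\le EU(x-R)\le\Gamma c(\pi)+3s^2<\Gamma\,(c(\pi)+1)\le B .$$

So a plan $\pi'$ is output for $x$, and $c(\pi')<c(\pi)+1$. Costs are integers, and therefore $c(\pi')\le c(\pi)$. Moreover, by (5),
$$d(\pi')\le ux\le d(\pi)+2uW=d(\pi)+\epsilon D/2 .$$
If $d(\pi)\ge1$, then $D<2d(\pi)$, and so $d(\pi')\le(1+\epsilon)d(\pi)$. If $d(\pi)=0$, then $D=1$, and the integer $d(\pi')$ is less than $1$. This proves correctness.

It remains to bound the time. Step 3 multiplies the number of pieces by at most a constant. So each $U_v$ has $O(J^4)$ pieces per cell, whatever the number of pieces of its inputs. Each $V_v$ then also has $O(J^4)$ pieces per cell.

All stored functions have integer values in $[0,B]$ and are constant on either side of $[0,K]$. Their coefficients therefore have $O(J+\log K)$ bits at every gate. By Theorem 3, a gate takes polylogarithmic time for each of the $O(J\log s/\epsilon)$ cells that meet $[0,K]$.

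There are $O(\log(sL))$ runs. Each processes $G$ gates and extracts $O(1/\epsilon)$ plans, and each extraction takes $O(s)$ binary searches. □

We can now state our improvement of [PY2, Theorem 7].

**Theorem 7** *Consider the* `bicriterion query plan problem` *of Section 2.1, with $N$ nodes, options and links, and with integer costs and delays in $[0,L]$. A deterministic algorithm computes a cost-exact $\epsilon$-Pareto curve, with all its plans written out, in time*
$$\frac N\epsilon\cdot\big(\log(NL/\epsilon)\big)^{O(1)} .$$

**Proof.** We build a plan graph from the leaves up. A gate $X(i,j)$ will represent the ways of computing node $i$ at site $j$. A gate $Y(i,k)$ will represent the ways of making its result available at site $k$. Choices and joins with many inputs are made from binary ones, and gates that would have no plan are omitted.

Suppose that node $i$ has an option at site $j$. If $i$ is a leaf, start from a new source. Otherwise start from the join of the gates $Y(i',j)$ over the children $i'$ of $i$, provided that they all exist. Apply to this gate one step for each option of $i$ at $j$, and let $X(i,j)$ be the choice among these steps.

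For each link $(i,j,k)$, apply the corresponding step to $X(i,j)$. Let $Y(i,k)$ be the choice among these steps over all $j$. The output gate is the choice among the gates $X(\mathrm{root},j)$. If there are none, the query has no plan.

Each gate $Y(i',j)$ enters at most one join, and there are no more such gates than links. So the graph has $G=O(N)$ gates, and it can be built in time $\tilde O(N)$ after sorting the options and links.

Its plans correspond to the plans of the query, with the same costs and delays. A plan uses one site for each node, so no gate occurs in it twice, and we may take $s=O(N)$. Now apply Theorem 6. □

The recurrence in [PY2] also lets a result be forwarded through intermediate sites. This gains nothing if the links are complete and obey the triangle inequality in both objectives. In general, up to $t$ hops per result can be allowed by repeating the layer of links $t$ times. This replaces $N$ by $O(tN)$ in Theorem 7.

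By [PY2, Theorem 6], optimizing a linear function of cost and delay exactly is NP-hard. Scanning our curve approximates this problem, and also the problem with a hard budget.

**Corollary 8** *Under the assumptions and within the time bound of Theorem 7, one can find:*

*(a) a plan that meets a given cost budget, if any plan does, and whose delay is within a factor $1+\epsilon$ of the least possible under that budget;*

*(b) a plan within a factor $1+\epsilon$ of the minimum of a given nonnegative linear combination of cost and delay.*

Finally, the product $N/\epsilon$ is forced by the size of the answer.

**Proposition 9** *For every $n\ge\log(1/\epsilon)+2$ there is an instance with $n$ nodes, $N=O(n)$ and $L=O(1/\epsilon)$ in which every $\epsilon$-Pareto curve has at least $1/(3\epsilon)$ plans. Hence an algorithm that lists an option for every node of every plan needs time $\Omega(N/\epsilon)$.*

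**Proof.** Take a path at a single site, and let $k=\lceil\log(1/\epsilon)\rceil+1$. For $0\le i<k$, node $i$ has two options, with cost and delay $(2^i,0)$ and $(0,2^i)$. The remaining nodes have the single option $(0,0)$.

With $A=2^k-1\ge1/\epsilon$, the plans realize exactly the points $(c,A-c)$ for $0\le c\le A$. If $(c',A-c')$ approximates $(c,A-c)$, then $|c'-c|\le\epsilon A$. So one plan approximates at most $2\epsilon A+1\le3\epsilon A$ of the $A+1$ points. □

## 5 Conclusion

The cost-delay trade-off of a distributed query tree can be approximated in time nearly linear in $N/\epsilon$, regardless of the depth of the tree. We have not tried to minimize the logarithmic factors, and we make no claim about practical performance.

Proposition 9 says nothing about algorithms that report only the costs and delays on the curve, and these might be faster. Our method also leaves open whether the same time suffices for a curve that is exact in delay rather than in cost. The treatment of joins in Lemma 5 relies on the exact objective being the additive one. Lastly, [PY2] suggests adding a third objective, such as the quality of the answer. A natural first step in that direction would be an analogue of Theorem 3 for functions of two variables.
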